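# A Short Proof of Finite Convergence of the Dual Active Set Algorithm under Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hager and Hearn proved that the dual active set algorithm solves the dual of a problem with equality and bound constraints in finitely many steps, provided that the data are continuously differentiable, the Lagrangian is uniformly strongly convex, and each subproblem has a maximizer. A short, self-contained proof is given under the same hypotheses. It rests on one inequality: the gain in a subiteration is at least a constant times the squared distance moved by the primal point. Degenerate steps need no separate treatment, and no sensitivity theorem is quoted. The argument also bounds the ascent in each iteration from below, and it covers the proximal form of the algorithm.

**Keywords:** dual active set algorithm, finite convergence, strong convexity, degeneracy, proximal point method

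## 1. Introduction

Let $f:\mathbb{R}^n\to\mathbb{R}$ and $h:\mathbb{R}^n\to\mathbb{R}^m$ be continuously differentiable. The problem of interest is

$$\text{minimize } f(x) \text{ subject to } h(x)=0,\ l\le x\le u, \tag{1}$$

where the box $l\le x\le u$ is nonempty and infinite bounds are allowed. Its Lagrangian and dual function are

$$L(\lambda,x)=f(x)+\lambda^Th(x),\qquad L(\lambda)=\inf\{L(\lambda,x): l\le x\le u\}, \tag{2}$$

and its dual is

$$\text{maximize } L(\lambda) \text{ over } \lambda\in\mathbb{R}^m. \tag{3}$$

The dual active set algorithm for (3) is due to Hager [8]. The finite convergence theorem studied here is Theorem 1 of Hager and Hearn [10]. Later work develops line search and linear programming versions [9], a sparse proximal implementation [4], and an application to projection onto a polyhedron [11]. We know of no earlier proof of the theorem simpler than the one in [10], and our detailed comparison is with that proof only.

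The delicate point is that each iteration *strictly* increases the dual function, although a subiteration may take a step of length zero. In [10], dual gradients are computed by results of Clarke [3], a zero first step is analyzed as a separate case, and the continuity of a minimizer is taken from [7].

We follow the primal point instead. An iteration starts at a point where $h\neq0$ and ends at a point where $h=0$, so the primal point must move. Any movement raises the dual value, and it does not matter in which subiteration the movement occurs.

The ingredients have precedents. The outer counting argument is that of [10], and it also appears in Wolfe's nearest point method [14]. Bounding a dual gain by a primal displacement is familiar from dual relaxation methods (see Bregman [1] and Tseng and Bertsekas [13]). Related estimates for quadratic active set methods appear in [2], [5], and [6]. The limiting argument in Lemma 1 is Minty's device [12], and the continuity estimate there is standard. Our contribution is to use these ideas in place of the strict ascent analysis of [10].

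Section 2 states the algorithm, proves the theorem, and compares the two proofs. Section 3 deduces the corresponding result for the regularized algorithm.

## 2. The dual active set algorithm

For $B\subset\{1,\dots,n\}$, write $x_B$ for the subvector of $x$ indexed by $B$. For $z$ in the box, define

$$L_B(\lambda)=\inf\{L(\lambda,x): l_B\le x_B\le u_B\}, \tag{4}$$

$$L_B^z(\lambda)=\inf\{L(\lambda,x): x_B=z_B\}. \tag{5}$$

Since (4) omits some of the constraints in (2), we have $L_B(\lambda)\le L(\lambda)$. The algorithm of [10] starts from any $\lambda_0$ and repeats the following.

**Dual active set iteration:**

Let $z$ be the minimizer in (2) for $\lambda=\lambda_k$. Stop if $h(z)=0$. Otherwise put $\nu_0=\lambda_k$ and $B_0=\{i: z_i=l_i \text{ or } z_i=u_i\}$, and carry out these steps for $j=0,1,\dots$.

*Subiteration:* Choose any maximizer $\mu_j$ of $L_{B_j}^z$, and write $\mu(t)=\nu_j+t(\mu_j-\nu_j)$. Take the largest $\bar t\in[0,\infty]$ for which

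$$L_{B_j}^z(\mu(t))=L_{B_j}(\mu(t))\quad\text{for all real } t \text{ with } 0\le t\le\bar t. \tag{6}$$

Put $\nu_{j+1}=\mu(\min\{\bar t,1\})$, and let $y_{j+1}$ be the minimizer in (5) for $B=B_j$ and $\lambda=\nu_{j+1}$.

- If $\bar t<1$, continue with $B_{j+1}=\{i\in B_j: \frac{\partial L}{\partial x_i}(\nu_{j+1},y_{j+1})\ne0\}$.
- If $\bar t\ge1$, end the iteration with $\lambda_{k+1}=\nu_{j+1}=\mu_j$.

When the algorithm stops, $\lambda_k$ solves (3), because $L(\lambda)\le L(\lambda,z)=f(z)=L(\lambda_k)$ for every $\lambda$. In [10] the stopping test is written $\nabla L(\lambda_k)=0$. The first observation after the proof shows that this is the same test.

The strong convexity hypothesis of [10] is that, for some $\alpha>0$ and all $x$, $y$, and $\lambda$,

$$L(\lambda,y)\ge L(\lambda,x)+\nabla_xL(\lambda,x)(y-x)+\alpha\|y-x\|^2, \tag{7}$$

where the norm is Euclidean. Then $L(\lambda,\cdot)$ is strictly convex and coercive. On a nonempty closed convex set $C$ it therefore has a unique minimizer $x=x_C(\lambda)$, characterized by the first-order condition $\nabla_xL(\lambda,x)(y-x)\ge0$ for all $y\in C$. No other fact from optimization is used.

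LEMMA 1. *Assume (7). Let $C$ be nonempty, closed, and convex, and put $\phi(\lambda)=L(\lambda,x_C(\lambda))$. Then $x_C$ is continuous. If $\mu$ maximizes $\phi$, then $h(x_C(\mu))=0$, and*

$$\phi(\lambda)\ge\phi(\nu)+\alpha\|x_C(\lambda)-x_C(\nu)\|^2 \tag{8}$$

*for every $\nu$ and every $\lambda$ on the segment $[\nu,\mu]$.*

*Proof.* For arbitrary $\nu$ and $\lambda$, let $x=x_C(\nu)$ and $y=x_C(\lambda)$, so that $\nabla_xL(\nu,x)(y-x)\ge0$. Applying (7) first at $\lambda$ and then at $\nu$ gives

$$0\ge L(\lambda,y)-L(\lambda,x)\ge(\lambda-\nu)^T\nabla h(x)(y-x)+\alpha\|y-x\|^2, \tag{9}$$

$$\phi(\lambda)-\phi(\nu)=(\lambda-\nu)^Th(y)+L(\nu,y)-L(\nu,x)\ge(\lambda-\nu)^Th(y)+\alpha\|y-x\|^2. \tag{10}$$

By (9), $\alpha\|y-x\|\le\|\nabla h(x)\|\,\|\lambda-\nu\|$, so $x_C$ is continuous at $\nu$. Taking $\nu=\mu$ in (10) gives

$$(\mu-\lambda)^Th(x_C(\lambda))\ge0\quad\text{for all }\lambda. \tag{11}$$

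Substitute $\lambda=\mu+s\,h(x_C(\mu))$, divide by $s>0$, and let $s\to0$ to obtain $h(x_C(\mu))=0$.

Finally, let $\lambda\in[\nu,\mu]$. Either $\lambda=\mu$, and then $h(y)=0$, or $\lambda-\nu$ is a nonnegative multiple of $\mu-\lambda$, and then (11) applies. Hence $(\lambda-\nu)^Th(y)\ge0$, and (10) yields (8). □

THEOREM 1 (Hager and Hearn). *Suppose that $f$ and $h$ are continuously differentiable, that (7) holds, and that each function $L_{B_j}^z$ met by the algorithm has a maximizer. Then the algorithm stops at a solution of (3) after at most $3^n$ iterations, each having at most $n+1$ subiterations.*

*Proof.* Fix an iteration with $h(z)\ne0$, and put $y_0=z$. We first check that its subiterations are well defined and come to an end. We then sum (8) over them.

*Counting the subiterations*

Consider the closed set

$$K=\{g\in\mathbb{R}^n:\ g_i\ge0 \text{ whenever } z_i<u_i,\ \ g_i\le0 \text{ whenever } z_i>l_i\}.$$

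For a point $x$ with $x_B=z_B$ and gradient $g=\nabla_xL(\lambda,x)$, the first-order conditions read:

(a) $x$ is the minimizer in (5) if and only if $g_i=0$ for all $i\notin B$.

(b) In that case, $x$ is also the minimizer in (4), or equivalently $L_B^z(\lambda)=L_B(\lambda)$, if and only if $g\in K$.

We claim that at the start of subiteration $j$,

$$y_j \text{ is the minimizer in (5) for } (B,\lambda)=(B_j,\nu_j),\quad\text{and}\quad\nabla_xL(\nu_j,y_j)\in K. \tag{12}$$

For $j=0$, the gradient lies in $K$ because $z$ is the minimizer over the box. Vectors in $K$ vanish outside $B_0$, so (a) gives (12).

Assume (12) for $j$. Let $C_j=\{x: x_{B_j}=z_{B_j}\}$ and $g(t)=\nabla_xL(\mu(t),x_{C_j}(\mu(t)))$. The path $g$ starts in $K$ and is continuous by Lemma 1. By (b), the equality in (6) holds exactly when $g(t)\in K$. Since $K$ is closed, $\bar t$ is well defined.

If $\bar t<1$, then $g(\bar t)\in K$, and $g_i(\bar t)=0$ for some $i\in B_j$. Otherwise the components in $B_j$ would keep their signs near $\bar t$, while the others are identically zero, and $g$ would stay in $K$ beyond $\bar t$. Thus $B_{j+1}$ is a proper subset of $B_j$. Only indices with $g_i(\bar t)=0$ are removed, so (a) gives (12) for $j+1$. The iteration therefore ends after $p\le n+1$ subiterations.

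*Counting the iterations*

By (12) and Lemma 1 with $C=C_j$,

$$L(\nu_{j+1},y_{j+1})\ge L(\nu_j,y_j)+\alpha\|y_{j+1}-y_j\|^2\qquad(0\le j<p).$$

Let $B=B_{p-1}$, so that $\nu_p=\lambda_{k+1}$ maximizes $L_B^z$. Summing over $j$, and using (6) at $t=1$ in the last subiteration, we get

$$L(\lambda_k)+\alpha\sum_{j=0}^{p-1}\|y_{j+1}-y_j\|^2\ \le\ \max_\lambda L_B^z(\lambda)\ =\ L_B(\lambda_{k+1})\ \le\ L(\lambda_{k+1}). \tag{13}$$

The sum is positive, because $h(y_0)\ne0$ while $h(y_p)=0$ by Lemma 1. Hence $\max L_B^z$ lies in $(L(\lambda_k),L(\lambda_{k+1})]$, so it increases strictly from one iteration to the next. This number is determined by the pair $(B,z_B)$. There are at most $3^n$ such pairs, since each index is free, fixed at its lower bound, or fixed at its upper bound. The algorithm therefore stops after at most $3^n$ iterations. □

Two further observations follow from the same inequalities.

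1. *The stopping test.* Take $C$ to be the box in Lemma 1. Then (10) and $L(\lambda)\le L(\lambda,x)$ give
$$(\lambda-\nu)^Th(y)\le L(\lambda)-L(\nu)\le(\lambda-\nu)^Th(x).$$
Since $y\to x$ as $\lambda\to\nu$, the dual function is differentiable, and $\nabla L(\lambda_k)=h(z)$.

2. *The size of the ascent.* For fixed $x$ and $y$, (7) bounds the linear function $\lambda^T[h(y)-h(x)-\nabla h(x)(y-x)]$ from below on $\mathbb{R}^m$, so the bracket vanishes. Thus (7) forces $h(x)=Ax-b$ for some $A$ and $b$, a fact that the proof did not need. In any completed iteration, $0\neq\nabla L(\lambda_k)=A(y_0-y_p)$. By (13) and the Cauchy–Schwarz inequality,
$$L(\lambda_{k+1})-L(\lambda_k)\ \ge\ \frac{\alpha}{p}\|y_p-y_0\|^2\ \ge\ \frac{\alpha\,\|\nabla L(\lambda_k)\|^2}{(n+1)\|A\|^2}.$$

The proof shares its two counts with the proof in [10], where the bounds $n+1$ and $3^n$ are implicit. It is simpler in the following respects.

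- In [10], strict ascent is located in the first subiteration or, if that step is zero, in the second. Here (13) treats all steps alike, and a zero step merely contributes a zero term.
- In [10], the dual functions are differentiated by means of [3, Proposition 1.13 and Theorem 2.1]. Here the ascent argument differentiates no dual function. It needs only feasibility at a maximizer, which follows from (11).
- In [10], the minimizer in (4) is shown to be continuous by [7, Theorem 4.1] and is then compared with the minimizer in (5) on both sides of $\bar t$. Here only the minimizer in (5) is followed, and its continuity comes from the single line (9).

## 3. The dual active set algorithm: Regularized form

To guarantee that the subproblems have maximizers, Hager and Hearn fix $\varepsilon>0$ and $\Lambda\in\mathbb{R}^m$ and subtract $\varepsilon\|\lambda-\Lambda\|^2$ from $L(\lambda)$, $L_B(\lambda)$, and $L_B^z(\lambda)$. Call the resulting functions $M$, $M_B$, and $M_B^z$. The regularized algorithm uses them in place of the originals and stops when $\nabla M(\lambda_k)=0$. Its convergence [10, Theorem 2] reduces to Theorem 1 by the standard device of writing the proximal term as a minimum over slack variables.

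THEOREM 2 (Hager and Hearn). *Suppose that $f$ and $h$ are continuously differentiable and that (7) holds. Then the regularized algorithm stops at the maximizer of $M$ after finitely many iterations and subiterations.*

*Proof.* Adjoin variables $w\in\mathbb{R}^m$ without bounds, and replace $f$ and $h$ by

$$f(x)-\Lambda^Tw+\frac{\|w\|^2}{4\varepsilon}\qquad\text{and}\qquad h(x)+w.$$

The new Lagrangian satisfies (7) with constant $\min\{\alpha,1/(4\varepsilon)\}$. Since

$$\min_w\ \Big\{(\lambda-\Lambda)^Tw+\frac{\|w\|^2}{4\varepsilon}\Big\}=-\varepsilon\|\lambda-\Lambda\|^2,$$

its three dual functions are $M$, $M_B$, and $M_B^z$. No index of $w$ enters a set $B_j$, and the minimizers in $x$ and the partial derivatives with respect to $x$ are unchanged. The regularized algorithm is therefore the algorithm of Section 2 for the enlarged problem.

Each $M_B^z$ is continuous by Lemma 1. It is also bounded above by $L(\lambda,z)-\varepsilon\|\lambda-\Lambda\|^2$, which tends to $-\infty$ as $\|\lambda\|\to\infty$. Hence it has a maximizer, and Theorem 1 applies. □
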